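# The Cost of the Normalization Factor in Empirical Risk Minimization with $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the number of queries needed to sample the solution to empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) is studied for least squares in dimension $d$ with a Gaussian reference measure. With relative entropy, $O(\log d)$ gradient evaluations suffice. It is shown that $o(d)$ queries can suffice only if $f(u)=u^{1+o(1)}$, even when exact draws from Gibbs measures are available at unit cost. When $u\ddot f(u)$ is nondecreasing, the cost is bounded above and below in terms of one explicit modulus. It is $\Theta(d)$ for the $\chi^2$-divergence, and $\Omega(d/\log^4 d)$ for a divergence within one percent of relative entropy. Throughout this class, the cost falls to $O(\log d)$ once the normalization factor is supplied to constant accuracy. That factor is therefore provably the bottleneck, and the known equivalence between regularizers cannot be turned into an efficient reduction. Finally, a divergence is constructed for which the cost remains linear even when the normalization factor is supplied.

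## I. Introduction

ERM-$f$DR selects a probability measure over models by trading the expected empirical risk against an $f$-divergence from a reference measure [1]–[3]. With relative entropy, the solution is a Gibbs measure [4]. Daunas, Esnaola, Perlaza and Poor [1] describe the solution for strictly convex and differentiable $f$. It is explicit except for one real number, the normalization factor, which obeys a differential equation in the regularization factor [1, Theorem 4]. They also show that two regularizers give the same solution after a transformation of the risk [1, Theorem 6]. That transformation involves the normalization factor.

For the $\chi^2$-divergence, Huang et al. [5] estimate the normalization factor and then apply rejection sampling to the reference measure. Block and Shetty [6] compare the costs of normalizing and sampling from such reference draws. With gradient access, Ge, Lee and Lu [7] prove that estimating the normalizing constant of a well-conditioned log-concave density requires $d^{1-o(1)}$ queries. In contrast, Chewi et al. [8] sample a Gaussian measure of condition number $\kappa$ with $O(\min\{\sqrt\kappa\log d,d\})$ queries, and show that this is nearly optimal.

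### A. Motivation

In [1], the normalization factor is singled out as the main obstacle to using the solution, because Markov chain Monte Carlo and rejection sampling call for it. This observation concerns two particular methods. Some other sampler, or a better form of the equivalence, might still reduce every regularizer to relative entropy at little cost.

Existing lower bounds do not exclude this. The bound in [7] does not constrain samplers, and the bound in [8] is at most logarithmic for well-conditioned problems.

### B. Contributions

This work rules out such an improvement, already for quadratic risks whose relevant Gibbs measures have condition number at most two. Theorem 1 gives a lower bound for every strictly convex, differentiable and superlinear $f$. Theorem 2 gives nearly matching bounds when $u\ddot f(u)$ is nondecreasing. Theorem 3 shows that, in this class, $\log_2 d+O(1)$ bits of the normalization factor reduce the cost to $O(\log d)$. Theorem 4 shows that this can fail outside the class.

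Several tools are borrowed. The hardness of finding the rank of a random projection is due to Swartworth and Woodruff [9, Appendix A], and Lemma 2 is a variant of their result. Using a sampler as a trace estimator, and drawing Gaussian vectors through matrix polynomials, follow [8]. The proofs also use Hutchinson's estimator [10], the saddlepoint approximation [11], and Jacobian weighting on level sets [12].

## II. Preliminaries

### A. Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. The dimension $d$ exceeds an absolute constant, and $y\triangleq d/1000$. Total variation distance is denoted by $\mathrm{TV}$. In Appendices A–D, all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $f$ and in the problem.

The function $f$ satisfies $f(1)=\dot f(1)=0$ and one or both of the following assumptions.

**(A1)** $f$ is strictly convex and differentiable on $(0,\infty)$, and $\dot f(u)\to\infty$ as $u\to\infty$.

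**(A2)** $\gamma(x)\triangleq e^x\ddot f(e^x)$ is continuous, positive and nondecreasing on $\mathbb R$.

Let $\phi$ be the inverse of $\dot f$, extended by zero on $(-\infty,\dot f(0^+)]$. Assumption (A2) implies (A1). It also implies that $\phi$ is log-concave, since $(\log\phi)'=1/\gamma(\log\phi)$ wherever $\phi>0$.

### B. The Learning Problem

A design matrix $X\in\mathbb R^{n\times d}$ and labels $Y\in\mathbb R^n$ define the empirical risk $L(\theta)=\|X\theta-Y\|^2/(2n)$, whose Hessian is denoted by $A$. The reference measure is $Q=\mathcal N(0,\mathrm{Id})$. For $\lambda>0$, the ERM-$f$DR problem is to minimize $\mathbb E_PL+\lambda D_f(P\|Q)$ over $P\ll Q$. Under (A1), its unique solution satisfies

$$\frac{dP}{dQ}(\theta)=w(L(\theta)),\qquad w(\ell)\triangleq\phi\Big(-\frac{N+\ell}{\lambda}\Big),\tag{1}$$

where the *normalization factor* $N$ is the unique number for which $P$ has mass one.

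This is [1, Theorem 1] when $w>0$. In general, $N$ exists by continuity and monotonicity, and (1) is optimal because $\phi(t)$ uniquely minimizes $f(u)-tu$ over $u\ge0$.

Let $q$ and $F$ be the density and distribution function of $L$ under $Q$. Let $p=wq$ be its density under $P$, with median $\ell^\star$. Since $w$ is nonincreasing, $wF\le1$. The *depth* of the solution is $-\log F(\ell^\star)$. It measures how rare, under $Q$, the typical models of $P$ are.

**Definition 1.** The risk $L$ is *regular* if $A\preceq\mathrm{Id}$, $\operatorname{tr}A\ge d/4$ and $\mathbb E_QL\le d$. The problem $(L,\lambda)$ is *admissible* if $L$ is regular and the depth lies in $[y/4,4y]$.

By Lemma 1, the median risk of an admissible solution improves on $\mathbb E_QL$ by a constant fraction. Fixing the depth puts different divergences on the same footing. The corresponding $\lambda$ is of constant order for relative entropy and exponentially small in $d$ for the $\chi^2$-divergence.

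### C. The Sampling Problem

A *sampler* is a randomized algorithm that knows $f$, $d$ and $\lambda$, and accesses $L$ through adaptive queries. On every admissible problem, the law of its output must be within $1/10$ of $P$ in total variation. Two kinds of query are considered.

- An *evaluation* returns $L(\theta)$ and $\nabla L(\theta)$ at a chosen $\theta$.
- A *Gibbs draw* returns an independent sample from $G_s\propto e^{-sL}Q$ at a chosen $s\ge0$.

Let $K_f(d)$ be the smallest worst-case number of evaluations of a sampler that uses no Gibbs draws. Let $K_f^{G}(d)$ be the smallest worst-case number of queries when both kinds are allowed. Since $d+1$ evaluations determine $L$,

$$K_f^G(d)\le K_f(d)\le d+1 .$$

## III. Sampling Without the Normalization Factor

### A. A Lower Bound in Terms of Growth

The first theorem requires no regularity beyond (A1).

**Theorem 1.** *Under (A1), let $U(x)=\dot f(e^x)-\dot f(0.01)$. Then*

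$$K_f^G(d)+1\ \ge\ c\,\min\Big\{d,\ \log\frac{U(2y)}{U(y)}\Big\}.$$

*Proof:* See Appendix B. ∎

The logarithm measures a range of $\log\lambda$ over which the problem stays admissible. If that range is long, the solution responds slowly to $\lambda$ somewhere in it. The differential equation of [1] then forces the risk to be sharply concentrated, so that one sample reveals $\operatorname{tr}A$ accurately.

**Corollary 1.** *Under (A1), if $K_f^G(d)=o(d)$, then $f(u)=u^{1+o(1)}$ as $u\to\infty$.*

*Proof:* Theorem 1 gives $\log U(2y)-\log U(y)=o(y)$. Summing along $d=2^j$ and using monotonicity yields $\dot f(u)=u^{o(1)}$. Moreover, $u\le f(u)\le u\dot f(u)$ for large $u$. ∎

### B. Nearly Matching Bounds

Under (A2), define

$$W(x)\triangleq\inf\{W\ge1:\gamma(x+W)\ge e^{1/W}\gamma(x)\},\qquad \omega(x_1,x_2)\triangleq\sup_{x_1\le x\le x_2}W(x)^{-2},$$

with $\inf\emptyset=\infty$.

**Theorem 2.** *Under (A2),*

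$$c\,d\,\omega(y,2y)-1\ \le\ K_f^G(d)\ \le\ K_f(d)\ \le\ C\big(1+d\,\omega(y/5,5y)\big)\log d .$$

*Proof:* See Appendix C for the lower bound and Appendix D for the upper bound. ∎

The two bounds differ by a factor $\log d$ and by a constant dilation of the range of depths.

### C. Examples

*1) Relative entropy.* Here $\gamma\equiv1$ and $\omega=0$, which recovers the bound $O(\log d)$ of [8].

*2) Power divergences.* If $\ddot f(u)=u^{\alpha-2}$ with $\alpha>1$, then $\omega=\min\{1,\alpha-1\}$. For each fixed $\alpha>1$, including the $\chi^2$ case $\alpha=2$, both costs are $\Theta(d)$. The same holds for the sum of relative entropy and the $\chi^2$-divergence, for which $\gamma(x)=1+2e^x$. This sum also meets the positivity assumption in [1, Theorem 1].

*3) Intermediate exponents.* If $\gamma(x)=\exp(\max\{x,0\}^\nu)$ with $0<\nu<1$, then $W(x)$ has order $x^{(1-\nu)/2}$. The cost has order $d^\nu$, up to a factor $\log d$.

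*4) A perturbation of relative entropy.* Let $\log\gamma$ vanish for $x\le0$, rise linearly by $1/(200j^2)$ on $[2^j,2^j+1]$ for each $j\ge1$, and be constant in between. Then $1\le\gamma\le1.01$, so $D\le D_f\le1.01D$ for all pairs of measures, where $D$ is relative entropy. However, $W(2^j)\le200j^2$, and $[y,2y]$ contains a power of two. Hence $K_f^G(d)\ge cd/\log^4d$.

*5) Reverse relative entropy, Hellinger and Jensen–Shannon.* These divergences violate (A1), and on the hard problems of this paper their solutions barely reduce the risk. In those problems, $q$ is a Gamma density with shape $a=\mathbb E_QL\ge d/8$. The three weights in [1] are

$$\frac{\lambda}{\beta+\ell},\qquad \Big(\frac{\lambda}{\beta+\ell}\Big)^2,\qquad \frac1{e^{(\beta+\ell)/\lambda}-1},$$

where $\beta\ge0$ is needed to stay in the domain of $\dot f^{-1}$. Each weight is at most $\lambda/\ell$ or $(\lambda/\ell)^2$. Normalization therefore forces $\lambda\ge a-1$ in the first and third cases, and $\lambda\ge a-2$ in the second. Non-attainment of this kind is classical [13]. In particular, the statement after [1, Lemma 5] that every $\lambda>0$ is feasible for the Hellinger divergence needs a further hypothesis.

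Integration by parts gives $\mathbb E_PL=a+\mathbb E_P[Lw'(L)/w(L)]$. In the first two cases $-\ell w'/w\le2$, and in the third $-\ell w'/w\le1+\ell/\lambda$. In all three, it follows that $\mathbb E_PL\ge\mathbb E_QL-2$.

## IV. Sampling With the Normalization Factor

The next theorem shows that the costs in Examples 2–4 are caused by the normalization factor.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, under (A2), $C\log d$ evaluations suffice for a sampler that is given any number within $c_0$ of $N$.*

*Proof:* See Appendix D. ∎

Lemma 3 shows that $|N|\le2d$, so this side information takes $\log_2d+O(1)$ bits.

Assumption (A2) cannot be dropped from Theorem 3. The following counterexample lies in the log-convex class considered in [1, Lemma 3].

**Theorem 4.** *There is a function $f$ satisfying (A1), with $\phi$ smooth, positive and log-convex, such that for infinitely many $d$, every sampler that is given a number within $e^{-d}$ of $N$ needs at least $cd$ queries, even with Gibbs draws.*

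*Proof:* See Appendix E. ∎

## V. Conclusions

Regularizers that are equivalent in the sense of [1] can differ exponentially in the number of queries needed to sample their solutions. Under (A2), the normalization factor accounts for this difference, up to a logarithmic factor. Neither access to Gibbs measures nor closeness to relative entropy removes it.

The results concern total variation, and the upper bounds count queries but not arithmetic operations. The factor $\log d$ in Theorem 2, and a matching upper bound without (A2), remain open.

## Appendix A: Preliminaries

Two facts are used about a density $e^{-V}$ on a convex set, with $V$ being $\kappa$-strongly convex.

- **(F1)** $\operatorname{Var}\psi\le\kappa^{-1}\mathbb E\|\nabla\psi\|^2$ for smooth $\psi$ [14].
- **(F2)** If $\psi$ is $M$-Lipschitz, then multiplying the density by $e^\psi$ and renormalizing moves it by at most $M/(2\sqrt\kappa)$ in total variation. This combines the logarithmic Sobolev inequality [15] with Pinsker's inequality.

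A regular risk satisfies $\|\nabla L\|^2\le2L$, and a nonincreasing weight does not increase its mean. Hence (F1) gives

$$\operatorname{Var}L\le2d\quad\text{under every }G_s,\text{ and also under }P\text{ if (A2) holds}.\tag{2}$$

For $s\in[0,1]$, let $\mu(s)$, $\sigma^2(s)=-\mu'(s)$ and $g_s$ be the mean, variance and density of $L$ under $G_s$. On $J\triangleq[\mu(1),\mu(0.01)]$, define

$$s(\ell)=\mu^{-1}(\ell),\qquad I(\ell)=\max_{0\le s\le1}\int_0^s(\mu(t)-\ell)\,dt .$$

Then $I'(\ell)=-s(\ell)\in[-1,-0.01]$ and $I''(\ell)=\sigma^{-2}(s(\ell))$.

**Lemma 1.** *Let $L$ be regular and $s\in[0,1]$.*

*(i) $d/128\le\sigma^2(s)\le2d$ and $|(\log\sigma)'(s)|\le3/2$.*

*(ii) $\sigma g_s(\mu+\sigma v)=(2\pi)^{-1/2}e^{-v^2/2}+o(1)$, uniformly in $s$ and $v$. Moreover, on $J$,*

$$q(\ell)=\frac{(1+o(1))\,e^{-I(\ell)}}{\sqrt{2\pi}\,\sigma(s(\ell))},\qquad c\,q(\ell)\le F(\ell)\le e^{-I(\ell)}.\tag{3}$$

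*In particular, $-\log q$ and $-\log F$ both equal $I+O(\log d)$ on $J$, and $p\le C$ there.*

*(iii) If $-\log F(\ell)\in[y/4,4y]$, then $\ell\in J$, at distance at least $y/10$ from both ends.*

*Proof:* The measure $G_s$ is Gaussian, with covariance $\Sigma=(\mathrm{Id}+sA)^{-1}$ and mean $\theta_s=-s\Sigma\nabla L(0)$. Under it,

$$L=L(\theta_s)+\sum_i\big(\beta_i\xi_i+\tfrac12\alpha_i\xi_i^2\big),$$

where the $\xi_i$ are independent standard Gaussians and the $\alpha_i\in[0,1]$ are the eigenvalues of $A\Sigma$. Thus $\sigma^2=\sum(\beta_i^2+\alpha_i^2/2)$, and the Cauchy–Schwarz inequality gives $\sum\alpha_i^2\ge d/(16(1+s)^2)$. The third cumulant is $-(\sigma^2)'=\sum(\alpha_i^3+3\alpha_i\beta_i^2)\in[0,3\sigma^2]$. Together with (2), this proves (i).

The characteristic function of $L-L(\theta_s)$ is

$$\prod_i(1-\mathrm i\tau\alpha_i)^{-1/2}\exp\Big(-\frac{\tau^2\beta_i^2}{2(1-\mathrm i\tau\alpha_i)}\Big).$$

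After centering, its logarithm is $-\tau^2\sigma^2/2+O(|\tau|^3d)$ for $|\tau|\le1/2$. Its modulus is at most $\prod(1+\tau^2\alpha_i^2)^{-1/4}\le(1+\tau^2)^{-d/256}$, which at $\tau=v/\sigma$ is at most $(1+v^2/512)^{-1}$. Fourier inversion and dominated convergence give the first claim in (ii).

For $s=s(\ell)$, one has $q(\ell')=e^{-I(\ell)+s(\ell'-\ell)}g_s(\ell')$. Taking $\ell'=\ell$, integrating over $[\ell-1,\ell]$, and integrating over $(-\infty,\ell]$ give the three relations in (3). The bound on $p$ follows from $wF\le1$.

Finally, $I(\mu(s))=\int_0^st\sigma^2(t)\,dt$. Hence $I(\mu(0.01))\le y/10$ and $I(\mu(1))\ge(\log2-\frac12)d/32\ge6y$. A level as in (iii) therefore lies in $J$ and has $I(\ell)\in[y/5,5y]$. Since $|I'|\le1$, (iii) follows. ∎

For an integer $m\in[d/4,d/2]$, a *projection problem of rank $m$* has $L(\theta)=\|\Pi\theta\|^2/2$, where $\Pi$ is an orthogonal projection of rank $m$. This is the regular risk with $n=d$, $X=\sqrt d\,\Pi$ and $Y=0$. Its density $q_m$ is the Gamma density with shape $a=m/2$, and $J=[a/2,a/1.01]$. Furthermore,

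$$\rho_m(\ell)\triangleq\frac{q_m'(\ell)}{q_m(\ell)}=\frac{a-1}{\ell}-1\quad\text{is decreasing, and lies in }[1/200,1]\text{ on }J.\tag{4}$$

Given $\lambda$, the density $p=p_m$, the depth and $N$ depend on $\Pi$ only through $m$.

**Lemma 2.** *Suppose that, for the same $\lambda$, the projection problems of ranks $m$ and $m+h$ are admissible and $\mathrm{TV}(p_m,p_{m+h})\ge1/3$. Then any algorithm that samples all these problems within $1/10$, using $k$ queries of either kind, has $k+1\ge d/(225h^2)$.*

*Proof:* Assume $k+1\le d/8$, since otherwise the claim holds. Let $\Pi$ be uniformly random of rank $m'\in\{m,m+h\}$. An evaluation requires one product $\Pi v$. So does a Gibbs draw, which can be generated as $\xi-(1-(1+s)^{-1/2})\Pi\xi$ with $\xi\sim Q$. The risk of the output is therefore computed from $k+1$ products.

The following invariant holds after $j$ products. There is a known $\Pi$-invariant subspace $V_j$ of dimension $2j$, on which $\Pi$ is known and has rank $j$. Conditionally on the past, $\Pi$ is a uniform projection of rank $m'-j$ on $V_j^\perp$.

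To verify it, note that the next query can be taken to be a unit vector $v\in V_j^\perp$. Then

$$\Pi v=\zeta v+\sqrt{\zeta(1-\zeta)}\,v',\qquad \zeta\sim\mathrm{Beta}\Big(\frac{m'-j}2,\frac{d-m'-j}2\Big),$$

where $v'$ is an independent uniform unit vector orthogonal to $V_j$ and $v$. The plane spanned by $v$ and $v'$ is invariant, and $\Pi$ has rank one on it. Let $V_{j+1}$ be its sum with $V_j$. The conditional law of $\Pi$ is invariant under the orthogonal maps that fix $V_{j+1}$ pointwise, which completes the induction.

Only the law of $\zeta$ depends on $m'$. Beta laws with a fixed sum of parameters form an exponential family. Both parameters are at least $d/16$, and $(\log\Gamma)''(z)\le2/z$ for $z\ge1$, so the log-partition function has second derivative at most $64/d$. Each product thus contributes relative entropy at most $\frac12(h/2)^2\cdot64/d=8h^2/d$.

By the chain rule and Pinsker's inequality, the two laws of the output risk are within $2h\sqrt{(k+1)/d}$ of each other. They are also within $1/10$ of $p_m$ and $p_{m+h}$, respectively. Hence $1/3\le1/5+2h\sqrt{(k+1)/d}$. ∎

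**Lemma 3.** *Assume (A2), and let $\omega=\omega(y/5,5y)$. Let $(L,\lambda)$ and $(\hat L,\lambda)$ be admissible, with $\sup_{[0,1]}|\mu-\hat\mu|\le\Delta$ and $1\le\Delta\le\sqrt d$. Then $|N|\le2d$, $|N-\hat N|\le C\Delta$, and*

$$\mathrm{TV}(p,\hat p)\le o(1)+\frac{C\Delta}{\sqrt d}+C|N-\hat N|\sqrt{\omega+1/d}.\tag{5}$$

*Proof:* Let $J'$ be $J$ with length $y/20$ removed at each end. By (2) and Lemma 1(iii), every translate of $J'$ by $O(\sqrt d)$ lies in $J\cap\hat J$ and has probability $1-o(1)$ under both $p$ and $\hat p$. On $J\cap\hat J$, the definition of $I$ and Lemma 1(i) give

$$|I-\hat I|\le\Delta,\qquad |I'-\hat I'|\le128\Delta/d.$$

*Step 1: the normalization factors.* Let $r=100(\Delta+4)$. For $\ell\in J'$, one has $\hat I(\ell+r)\le I(\ell)-4$, so (3) gives $\hat q(\ell+r)\ge2q(\ell)$. Therefore $\int w(\ell-r)\hat q(\ell)\,d\ell>1$, which means that $\hat N>N-r$. By symmetry, $\delta\triangleq\hat N-N$ satisfies $|\delta|\le r\le C\Delta$.

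*Step 2: the shapes.* Let $\pi$ be the probability density on $J'$ proportional to $we^{-I}$. Its potential is $1/(2d)$-strongly convex.

By (3), up to a factor $1+o(1)$, the restriction of $p$ to $J'$ is a reweighting of $\pi$ as in (F2), with $M=C/d$. The same holds for $\hat p(\ell-\delta)=w(\ell)\hat q(\ell-\delta)$, with $M=C\Delta/d$. Hence

$$\mathrm{TV}(p,\pi)=o(1),\qquad \mathrm{TV}(\hat p(\cdot-\delta),\pi)\le o(1)+C\Delta/\sqrt d .$$

Translating the unimodal density $\pi$ by $\delta$ moves it by at most $|\delta|\max\pi$. It remains to bound $\max\pi$ and $|N|$.

*Step 3: the mode.* Let $\ell_\pi$ be the mode of $\pi$. Strong convexity gives $\int(\ell-\ell_\pi)^2\pi(\ell)\,d\ell\le2d$, so $\ell_\pi=\ell^\star+O(\sqrt d)$. In particular, $\ell_\pi$ is interior to $J'$.

On $J'$, the densities $p$ and $\pi$ agree up to constant factors, so $1/d\le\pi(\ell_\pi)\le C$. Consequently,

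$$x\triangleq\log w(\ell_\pi)=-\log q(\ell_\pi)+O(\log d)=-\log F(\ell^\star)+O(\sqrt d)\in[y/5,5y].$$

Put $H=-\log w$. Then $H'=1/(\lambda\gamma(\log w))$ is nondecreasing, and $(\log\pi)'=s(\ell)-H'(\ell)$ vanishes at $\ell_\pi$. Thus $\lambda\gamma(x)\le100$. Since $0\le\dot f(e^x)\le x\gamma(x)$, it follows that $-N=\ell_\pi+\lambda\dot f(e^x)\in[0,2d]$.

Let $W=\min\{W(x),\sqrt d\}$. If $W\le2$, then $\max\pi\le C/W$ is already known. Otherwise, the definition of $W(x)$ gives $\gamma(x+W/2)<e^{2/W}\gamma(x)$. On $[\ell_\pi-W/2,\ell_\pi]$, one has $H'\le1$, and hence $\log w\le x+W/2$. On that interval, therefore,

$$H'(\ell)\ge s(\ell_\pi)-2/W,\qquad s(\ell)\le s(\ell_\pi)+64W/d .$$

So $(\log\pi)'\le66/W$ and $\pi\ge e^{-33}\max\pi$ there. In both cases, $\max\pi\le C/W\le C\sqrt{\omega+1/d}$. ∎

For $\nu\in\{1/2,1\}$ and $s\in[0,1]$, the binomial series of

$$(\mathrm{Id}+sA)^{-\nu}=(1+s)^{-\nu}\Big(\mathrm{Id}-\frac s{1+s}(\mathrm{Id}-A)\Big)^{-\nu}\tag{6}$$

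has $j$th term of norm at most $2^{-j}$. Also, $Av=\nabla L(v)-\nabla L(0)$. Thus $O(\log d)$ evaluations apply (6) to a given vector, for all $s$ simultaneously, with operator error $d^{-5}$. Since $\|\nabla L(0)\|^2\le2d$, such a number of evaluations gives $L(\theta_s)$ for all $s$ up to $o(1)$. It also simulates a Gibbs draw up to $o(1)$ in total variation.

**Lemma 4.** *Assume (A2), and let $(L,\lambda)$ be admissible. Given $s\in[0,1]$ with $|\mu(s)-\ell^\star|\le10\sqrt d$, and a level $\ell$ drawn from $p$, a model with law within $0.03$ of $P$ can be generated with $O(\log d)$ evaluations.*

*Proof:* A trial draws $\theta^+,\theta^-$ independently from $G_s$ and sets

$$\bar\theta=\frac{\theta^++\theta^-}2,\qquad v=\frac{\theta^+-\theta^-}2,\qquad R=\big(2v^\top(\mathrm{Id}+sA)v\big)^{1/2},\qquad u=\frac vR.$$

Then $\theta^+=\bar\theta+Ru$, and $R$ is independent of $(\bar\theta,u)$. It has the chi density $\chi$ with $d$ degrees of freedom, which satisfies $r\chi(r)\le\sqrt d$ by Stirling's formula. Two evaluations determine $R$ and the convex quadratic $\Lambda(r)=L(\bar\theta+ru)$.

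The trial is rejected unless $\Lambda(0)\le\ell-d/64$ and the equation $\Lambda(r)=\ell$ has a positive root $r$. That root is unique, and convexity gives $r\Lambda'(r)\ge d/64$. The point $\bar\theta+ru$ is then accepted with probability

$$\frac{\sqrt d}{64}\cdot\frac{\chi(r)}{\Lambda'(r)}\le1 .$$

Let $E=\{L(\theta^+)-L(\bar\theta)\ge d/64\}$. Given $(\bar\theta,u)$, the ratio $\chi(r)/\Lambda'(r)$ is the density of $L(\theta^+)$ at $\ell$ on the event $E$. A trial therefore succeeds with probability

$$\frac{\sqrt d}{64}\,g_s(\ell)\,\Pr(E\mid L(\theta^+)=\ell),$$

and an accepted point has the law of $\theta^+$ given $L(\theta^+)=\ell$ and $E$.

The difference $L(\theta^+)-L(\bar\theta)$ has mean $\operatorname{tr}(A\Sigma)/4\ge d/32$ and variance $O(d)$, so $\Pr(E^c)=O(1/d)$. By (2), the window $|\ell-\ell^\star|\le20\sqrt d$ has $p$-probability at least $0.99$. On it, Lemma 1 gives $g_s\ge c/\sqrt d$ and $p\le C\sqrt d\,g_s$.

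Hence the $p$-integral of $\Pr(E^c\mid L(\theta^+)=\ell)$ over the window is $O(d^{-1/2})$. With probability $0.99-o(1)$ over $\ell$, a trial thus succeeds with probability at least $c$, and the accepted law is within $d^{-1/4}$ of $G_s(\cdot\mid L=\ell)$. This conditional law equals $P(\cdot\mid L=\ell)$, because both measures have densities with respect to $Q$ that are functions of $L$.

A constant number of trials yields an acceptance with probability $0.99$. Their Gibbs draws are simulated through (6). The total error is at most $0.02+o(1)$. ∎

## Appendix B: Proof of Theorem 1

Let $B=\log(U(2y)/U(y))$. The claim is trivial for $B<18$, so assume $B\ge18$. Write $\lambda=e^{-b}$, and let $b$ range over the interval $\mathcal B$ defined by

$$3000\,U(y)\le de^b\le U(2y)/2 .$$

Its length is $B-\log6000\ge B/2$. Consider a projection problem of rank $m$. Put $t=-N/\lambda$, so that $w(\ell)=\phi(t-e^b\ell)$. Define $\ell_x=F^{-1}(e^{-x})$ and $\bar\ell=\ell_{y/2}$.

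*Step 1: admissibility.* From $wF\le1$, it follows that $t-e^b\ell_y\le\dot f(e^y)$. Since $\ell_y\le d$, this gives $t\le\dot f(e^{2y})$. Hence $w\le e^{2y}$ on $[0,\infty)$, and $P(L\le\ell_{3y})\le e^{-y}$.

Lemma 1 also gives $\bar\ell-\ell_y\ge y/3$. Thus $t-e^b\bar\ell\le\dot f(e^y)-U(y)=\dot f(0.01)$, that is,

$$w(\bar\ell)\le0.01.\tag{7}$$

The median therefore lies in $[\ell_{3y},\bar\ell]$, and the problem is admissible.

*Step 2: concentration.* Let $\tau_v=(t-v)e^{-b}$. Then $w(\ell)=\int\mathbf 1\{\ell\le\tau_v\}\,d\phi(v)$. For bounded continuous $\psi$, consequently,

$$\mathbb E_P\psi(L)=\int\Big(\int_{-\infty}^{\tau_v}\psi(\ell)q(\ell)\,d\ell\Big)d\phi(v).\tag{8}$$

Let $\tau$ be the random threshold $\tau_v$, with $v$ drawn from the probability measure $F(\tau_v)\,d\phi(v)$. By (8), $P$ is the mixture of the measures $Q(\cdot\mid L\le\tau)$.

The right side of (8) is continuously differentiable in $(t,b)$. Indeed, its integrand vanishes for $v\ge t$, the measure $d\phi$ is finite on each left half-line, and $q(\ell)$ and $\ell q(\ell)$ are bounded and continuous. For $\psi=1$, its derivative in $t$ is positive. The implicit function theorem then shows that $t=t(b)$ is continuously differentiable. With $\tilde\ell=e^{-b}t'(b)$, differentiation yields

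$$\frac d{db}\mathbb E_P\psi(L)=\mathbb E\Big[\psi(\tau)(\tilde\ell-\tau)\frac{q(\tau)}{F(\tau)}\Big].\tag{9}$$

For $\psi=1$, the right side of (9) is zero. This is the differential equation of [1, Theorem 4], written without second derivatives of $f$.

Now take $\psi(\ell)=\min\{\ell,\bar\ell\}$ and $z_m=\psi(\tilde\ell)$. Subtract from (9) the identity for the constant function $z_m$. By (4), $q/F\ge1/200$ on $(0,\bar\ell]$. Since $\psi$ is nondecreasing and $1$-Lipschitz,

$$-\frac d{db}\mathbb E_P\psi(L)=\mathbb E\Big[(\psi(\tau)-\psi(\tilde\ell))(\tau-\tilde\ell)\frac{q(\tau)}{F(\tau)}\Big]\ge\frac{V_m(b)}{200},$$

where $V_m(b)\triangleq\mathbb E[(\tau-z_m)^2\mathbf 1\{\tau\le\bar\ell\}]$. As $0\le\psi(L)\le d$,

$$\int_{\mathcal B}V_m(b)\,db\le200d.\tag{10}$$

By (7), $\Pr(\tau>\bar\ell)\le0.01$. Given $\tau\le\bar\ell$, the bound on $q/F$ gives $\Pr(\tau-L>1000\mid\tau)\le e^{-5}$. By Markov's inequality, the interval $\mathcal I_m$ with center $z_m$ and radius $10\sqrt{V_m(b)}+1000$ therefore has $p_m$-probability at least $0.97$.

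*Step 3: two separated ranks.* Let $r=200\sqrt{d/B}+1000$ and $h=\lceil13r\rceil=O(\sqrt d)$. Consider the ranks $\lceil d/4\rceil+jh\le d/2$, with $j\ge0$. There are at most $d/(2h)$ of them.

By (10), for some $b\in\mathcal B$ the average of $V_m(b)$ over these ranks is at most $400d/B$. For this $b$, the intervals $\mathcal I_m$ have average radius at most $r$, and total length at most $d/13$.

Each interval contains the corresponding median. The first median is at most $d/8+1/2$. For the last rank, $a\in[0.245d,0.25d]$, and the Gamma tail bound $F(a-v)\le e^{-v^2/(2a)}$ gives

$$\ell^\star\ge\ell_{3y}\ge a-\sqrt{6ay}\ge0.206d.$$

The two medians are more than $d/13$ apart, so two consecutive intervals are disjoint. The corresponding densities are at distance at least $0.94$. Lemma 2 gives $K_f^G(d)+1\ge d/(225h^2)\ge c\min\{d,B\}$. ∎

## Appendix C: Proof of the Lower Bound in Theorem 2

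Fix $x\in[y,2y]$ and $W=W(x)$. It suffices to show that $K_f^G(d)+1\ge cd/W^2$. Absolute constants $C_1$, $C_2$ and $\epsilon$ are chosen below, in that order. One may assume $W\le\epsilon\sqrt d$, since otherwise the claim is trivial. By continuity, there is $x'\in(x,x+W]$ with $\gamma(x')=e^{1/W}\gamma(x)$.

*Step 1: two ranks and one regularization factor.* Let $m_0=\lceil d/4\rceil$, $h=\lceil C_2W\rceil$ and $m_1=m_0+h$. By Lemma 1, there is $\ell_0$ with $q_{m_0}(\ell_0)=e^{-x}$, lying in $J$ at distance at least $y/10$ from its ends.

Suppose that $|\ell-\ell_0|\le d^{2/3}$ and $a\in[m_0/2,m_1/2]$. Then $\ell/a\in[1/2,1/1.01]$. The logarithm of the Gamma density has derivative in $[1/200,1]$ with respect to $\ell$. With respect to $a$, its derivative is $\log(\ell/a)+O(1/a)\in[-1,-1/200]$. Hence there is $\ell_1$ with

$$q_{m_1}(\ell_1)=e^{-x},\qquad h/400\le\ell_1-\ell_0\le100h.\tag{11}$$

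Put $s=\rho_{m_0}(\ell_0)$, and choose $\lambda$ so that $1/(\lambda\gamma(x))=se^{1/(2W)}$.

*Step 2: the shape of the solution.* For $z\in\mathbb R$, let $w_z(\ell)=\phi(\dot f(e^x)+(z-\ell)/\lambda)$. The solution of rank $m_i$ has weight $w_z$, where $z$ solves $Z_i(z)\triangleq\int w_zq_{m_i}=1$. The function $Z_i$ is nondecreasing.

Note that $w_z(z)=e^x$, and define $z'<z$ by $w_z(z')=e^{x'}$. The function $-(\log w_z)'=1/(\lambda\gamma(\log w_z))$ is nondecreasing. It equals $se^{-1/(2W)}$ at $z'$ and $se^{1/(2W)}$ at $z$. In particular, $z-z'\le400W$.

Suppose that $|z-\ell_i|\le C_1W$. For sufficiently small $\epsilon$, on $[z',z]$,

$$|\rho_{m_i}-s|\le C(h+C_1W)/d\le s/(8W).$$

Since $\rho_{m_i}$ is decreasing, wherever $w_zq_{m_i}>0$ its logarithmic derivative is

- at least $s/(4W)$ to the left of $z'$;
- at most $s/W$ in absolute value on $[z',z]$;
- at most $-s/(4W)$ to the right of $z$.

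Integrating these bounds gives $Z_i(z)\le CWe^xq_{m_i}(z)$, with $C$ independent of $C_1$ and $C_2$. Integrating over $[z-1,z]$ gives $Z_i(z)\ge e^{x-1}q_{m_i}(z)$.

*Step 3: the location of the solution.* For sufficiently large $C_1$, these two estimates and (4) imply

$$Z_i(\ell_i-C_1W)\le CWe^{-C_1W/200}<1<e^{C_1W/200-1}\le Z_i(\ell_i+C_1W).$$

The solution therefore has $|z-\ell_i|\le C_1W$. Its density decays at rate at least $1/(800W)$ outside $[z',z]$. Thus $|L-\ell_i|\le(C_1+4400)W$ with probability at least $1-e^{-5}$.

For $C_2=1000(C_1+4400)$, the two windows are disjoint by (11). Both depths equal $x+O(\sqrt d)$ by Lemma 1, so both problems are admissible. Lemma 2 completes the proof. ∎

## Appendix D: Proof of Theorem 3 and of the Upper Bound in Theorem 2

The sampler has a parameter $k$ with $400^2\le k\le d$. Put $\Delta=400\sqrt{d/k}$.

*Step 1: estimating $\mu$.* With $M_s=A(\mathrm{Id}+sA)^{-1}$, one has $\mu(s)=L(\theta_s)+\frac12\operatorname{tr}M_s$. Draw independent uniform sign vectors $\xi_1,\dots,\xi_k$, and let

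$$\mathcal E(s)=\frac1{2k}\sum_{j=1}^k\xi_j^\top M_s\xi_j-\frac12\operatorname{tr}M_s .$$

Both $M_s$ and $\partial_sM_s$ have norm at most one. Hence $\mathcal E(s)$ and $\mathcal E'(s)$ are centered, with variance at most $d/(2k)$. Therefore

$$\mathbb E\sup_{[0,1]}|\mathcal E|\le\mathbb E|\mathcal E(0)|+\int_0^1\mathbb E|\mathcal E'(s)|\,ds\le\sqrt{2d/k}.$$

By (6) and Markov's inequality, $O(k\log d)$ evaluations yield a function $\bar\mu$ with $\sup|\bar\mu-\mu|\le\Delta/2$, with probability at least $0.99$. There is enough slack to take $\bar\mu$ to be a polynomial with rational coefficients. Condition on this event.

*Step 2: a surrogate problem.* Without further queries, select an admissible problem $(\hat L,\lambda)$ with $\sup|\hat\mu-\bar\mu|\le\Delta/2$. For Theorem 3, round the supplied number to a rational within $c_0$ of it, and also require $\hat N$ to be within $2c_0$ of that rational. The true problem qualifies, so a selection exists. It is measurable, because it depends on countably many possible inputs.

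Lemma 3 now applies. For Theorem 2, it gives

$$\mathrm{TV}(p,\hat p)\le o(1)+C\sqrt{(1+d\omega)/k}.$$

Take $k$ to be a sufficiently large constant multiple of $1+d\omega$. If this exceeds $d$, determine $L$ with $d+1$ evaluations instead.

For Theorem 3, $|N-\hat N|\le4c_0$ and $\omega\le1$, so (5) gives $\mathrm{TV}(p,\hat p)\le o(1)+C/\sqrt k+Cc_0$. Take $k$ to be a large constant and $c_0$ a small one. In both cases, $\mathrm{TV}(p,\hat p)\le0.03$.

*Step 3: drawing a model.* Choose $s$ so that $\hat\mu(s)$ is the median of $\hat p$. By (2), the medians of $p$ and $\hat p$ both lie within $4\sqrt d$ of the mean of $p$. Hence $|\mu(s)-\ell^\star|\le\Delta+8\sqrt d\le10\sqrt d$.

Draw $\ell$ from $\hat p$ and apply Lemma 4. The total error is at most $0.01+0.03+0.03<1/10$, and $O(k\log d)$ evaluations are used. ∎

## Appendix E: Proof of Theorem 4

Let $\kappa_1=2$, $\kappa_{i+1}=\exp(\kappa_i^2)$ and $t_i=100^i$. The function $\Phi(t)=\sum_{i\ge1}e^{\kappa_i(t-t_i)}$ is smooth and log-convex, and increases from $0$ to $\infty$. Let $\Phi(t_*)=1$, and define $\phi(t)=\Phi(t+t_*)$ and $f(u)=\int_1^u\phi^{-1}$. Then (A1) holds.

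On a projection problem, with $t=t_*-N/\lambda$, the solution is the mixture

$$P=\sum_iv_i(t)\,G_{\kappa_i/\lambda},\qquad v_i(t)=e^{\kappa_i(t-t_i)}(1+\kappa_i/\lambda)^{-a},$$

and $t$ is determined by $\sum_iv_i(t)=1$.

*Step 1: the parameters.* All limits are taken as $j\to\infty$. Put $T=t_{j+1}-t_j$, and let $d$ be a multiple of four nearest to $8\kappa_jT/\log(8/7)$. Then $d=o(\kappa_j^2)$. Define $s$ by $e^{\kappa_jT}(1+s)^{-d/8}=0.95$, so that $s\to1/7$.

Let $\lambda=\kappa_j/s$ and $\varepsilon=\kappa_{j+1}^{-1/2}$. Consider the ranks $d/4$ and $d/4+8$. For both, $a/(\lambda t_{j+1})\to0.99/(7\log(8/7))>1.05$.

*Step 2: the normalization factors.* Let $t\in[t_{j+1},t_{j+1}+\varepsilon]$. For $i<j$, the ratios $\kappa_i/\lambda$ tend to zero uniformly, so $v_i(t)\le e^{-0.05\kappa_it_{j+1}}$. These weights sum to $o(1)$. Since $\kappa_j\varepsilon\to0$, the weight $v_j(t)$ tends to $0.95$ for the first rank, and to $0.95(7/8)^4\in(0.55,0.56)$ for the second.

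At $t=t_{j+1}$, the weights with $i>j$ sum to $o(1)$, so the total is below one. At $t=t_{j+1}+\varepsilon$,

$$\log v_{j+1}\ge\sqrt{\kappa_{j+1}}-a\log(1+\kappa_{j+1})>0,$$

so the total exceeds one. For both ranks, therefore,

$$|N-\lambda(t_*-t_{j+1})|\le\lambda\varepsilon\le e^{-d}.$$

The same number can thus be supplied to the sampler for both ranks.

*Step 3: separation.* Under each component with $i>j$, the mean risk is at most $a\lambda/\kappa_{j+1}=o(1)$. Hence $P(L>1)=v_j+o(1)$, and the two risk densities are at distance more than $1/3$.

Both limits of $v_j$ exceed $1/2$, so both medians equal $\mu(s)+O(\sqrt d)$. By Lemma 1, both depths equal

$$a\Big(\log(1+s)-\frac s{1+s}\Big)+O(\sqrt d)\in[y,1.1y].$$

Both problems are admissible, and Lemma 2 with $h=8$ gives $k+1\ge d/14400$. ∎
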